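\documentclass[preprint,amsmath,amssymb]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Every hidden layer of a continuum neural network adds new functions of three variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a continuum neural network, the rectified linear units (ReLU) of each hidden layer are indexed by one real parameter.
We determine how the exact expressive power of these networks depends on their depth, under a nondegeneracy condition that holds for all piecewise analytic weights.
Two hidden layers represent every smooth function of two variables.
For three variables, the depth hierarchy is strict at every level: for each $L$, there is an analytic function that is represented with $L$ hidden layers but not with fewer on any open set, however many families of units and skip connections are used.
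There is also a harmonic function that no depth represents.
The proof detects the hidden layers in the characteristic variety of the output.
The same method gives a strict depth hierarchy for smooth Kolmogorov superpositions of unrestricted width.
\end{abstract}

\maketitle

\section*{Introduction}

Multilayer neural networks are a standard tool for approximating functions.
Since one hidden layer already gives a dense family~\cite{Cy}, it is natural to ask what further layers contribute.
Most answers concern the number of units: a deep network may be exponentially smaller than any shallower network of similar accuracy~\cite{ES,T,Sa}.

When the number of units is unrestricted, depth often ceases to matter.
Kolmogorov wrote every continuous function on a cube with two layers of continuous unary functions and sums~\cite{K}.
Brunck et al.\ recently proved that every finite ReLU network equals one with two hidden layers~\cite{BHRSY}.
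If one integrates over the whole space of weights and biases, a single hidden layer represents all sufficiently smooth and decaying functions~\cite{M,SM}, although it misses some piecewise linear ones~\cite{OWSS}.

Inoue, Futamura, and Ninomiya studied an intermediate model, the continuum neural network, whose hidden units depend on a single real parameter~\cite{IFN}.
Layers with a continuous index of this kind also appear in~\cite{LB,So}.
They represented every smooth unary function by one hidden layer and found an obstruction for two variables.
They left the case of several hidden layers open.
The question is whether depth removes the obstruction, and whether some fixed depth does everything that any depth can do.

This question is close to Hilbert's thirteenth problem, because the weights between two layers form a function of two variables.
Hilbert observed that analytic functions of two variables cannot generate all those of three~\cite{H}.
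Algebraic differential equations have long been used to prove such statements~\cite{O}, and to constrain superpositions with a fixed architecture~\cite{B,FFK}.
Counting free functions cannot separate two depths, however, since the shallower network may contain many more of them than the deeper one.

\section*{Materials and methods}

Let $\phi(t)=\max\{t,0\}$ and $x\in\mathbb R^m$.
For $1\le l\le L$, the units of the $l$th hidden layer are indexed by a finite disjoint union $I_l$ of compact intervals. The output layer $I_{L+1}$ is one point.
A continuum neural network is defined by
\begin{equation}
\label{eq:net}
z_l(\xi,x)=a_l(\xi)\cdot x-\theta_l(\xi)+\sum_{k=1}^{l-1}\int_{I_k}W_{lk}(\xi,\eta)\,\phi(z_k(\eta,x))\,d\eta,\qquad \xi\in I_l,
\end{equation}
and its output is $f=z_{L+1}$.
The weights $a_l,\theta_l,W_{lk}$ are smooth, that is $C^\infty$, on each closed interval or rectangle.
An ordinary unit is an interval with constant weights.
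We call the network \emph{plain} if it has no skip connections, so that $a_l=0$ for $l\ge2$ and $W_{lk}=0$ for $k<l-1$.

An input is \emph{regular} if it has a connected neighbourhood $V$ with the following property.
On each interval $I$ of each hidden layer, either $z_l$ vanishes on $I\times V$, or the interior zeros of $z_l(\cdot,x)$ are finitely many smooth, pointwise distinct functions $\tau(x)$ on $V$, each of a finite order independent of $x$.
We call these functions the \emph{switches}.
A network is \emph{tame} if its regular inputs are dense in the domain considered.
The \emph{depth} of a function on an open set is the least number of hidden layers of a tame network that represents it there.

We show that the largest depth of a smooth function on a square is two, and that every depth, including infinity, occurs for three variables.
The number of switches is never restricted.
This matters already for one layer.
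The argument given in~\cite{IFN} for $xy$ assumes a single switch, whereas $xy=\{(x+y)^2-x^2-y^2\}/2$ has a representation with three.
We first check that tameness is a mild condition.

\begin{lemma}
\label{lem:tame}
A network is tame if its weights are analytic on each closed interval or rectangle. It is also tame if no $z_l(\cdot,x)$, $l\le L$, has a zero of infinite order.
\end{lemma}

\begin{proof}
We start from any open set $V$ and shrink it finitely many times, treating the layers in increasing order.
Once the lower layers have been treated, $z_l$ is smooth on $I\times V$.
For analytic weights, either $z_l$ vanishes there, or we can shrink $V$ so that no $z_l(\cdot,x)$ vanishes identically.
We may therefore assume that all zeros have finite order.

By Rolle's theorem, at most $n$ zeros, counted with multiplicity, arise from a zero of order $n$ when $x$ moves slightly.
Hence the total number of zeros in $I$ is constant near a point where it is smallest.
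In that neighbourhood, take a point where the number of distinct zeros is largest.
Near this point, a zero of order $n$ continues as a single zero of order $n$.
It is smooth by the implicit function theorem for $\partial_\xi^{n-1}z_l$.
After one more shrinking, each zero is either always or never an endpoint of $I$.
\end{proof}

Next, we construct the representation for two variables.
The starting point is the formula used in~\cite{IFN},
\begin{equation}
\label{eq:taylor}
g(t)=g(0)+g'(0)\phi(t)+\int_0^1g''(\eta)\phi(t-\eta)\,d\eta,\qquad 0\le t\le1 .
\end{equation}
Take the units $\phi(x)$, $\phi(y)$, $\phi(x-\eta)$, and $\phi(y-\eta)$ as the first layer.
By Eq~(\ref{eq:taylor}), the function $z_2$ can be any smooth expression $g_1(\xi,x)+g_2(\xi,y)$ on the unit square.

Let $f$ be smooth near $[-2\rho,1+2\rho]\times[0,1]$ for some $\rho>0$, and choose $C$ with $|f_x|<C\rho$ and $|f_{xx}|<C$ on this rectangle.
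The increasing map $t\mapsto t+f_x(t,y)/C$ has a smooth inverse $h(\xi,y)$ for $-\rho\le\xi\le1+\rho$.
Following the construction of the partial Legendre transform, we put
\[
F(x,y)=C\int_{-\rho}^{1+\rho}\phi(x-h(\xi,y))\,d\xi .
\]
The unit $\xi$ is active exactly when $\xi<x+f_x(x,y)/C$.
Thus $F$ is smooth on the square and $F_x=C(x+\rho)+f_x$, which gives
\begin{equation}
\label{eq:two}
f(x,y)=F(x,y)-C\Big(\frac{x^2}2+\rho x\Big)+f(0,y)-F(0,y).
\end{equation}
The terms after $F(x,y)$ are a function of $x$ plus a function of $y$.
They are supplied by one more unit in the second layer, kept active by a large constant that the output bias removes.
Every input in the open square is regular.
We have proved the following.

\begin{theorem}
\label{thm:two}
Every function that is smooth near $[0,1]^2$ is represented on this square by a plain tame network with two hidden layers. The weights are analytic if the function is.
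\end{theorem}

For the lower bounds, we need the constraints that a deep network satisfies near a regular input $x_0$.
We regard the $m$ inputs as layer $0$ and write $W_{l0}(\xi,i)$ for the $i$th component of $a_l(\xi)$.
Let $A_j(x)=\{\zeta:z_j(\zeta,x)>0\}$. For $0\le k<l$, define
\[
G_{lk}(\xi,\eta;x)=\sum_{l>j_1>\dots>j_n>k}\ \int_{A_{j_1}(x)}\!\!\cdots\int_{A_{j_n}(x)}W_{lj_1}(\xi,\zeta_1)\cdots W_{j_nk}(\zeta_n,\eta)\,d\zeta_n\cdots d\zeta_1,
\]
where the term with $n=0$ is $W_{lk}(\xi,\eta)$.
Differentiation of Eq~(\ref{eq:net}) shows that $\partial_iz_l(\xi,x)=G_{l0}(\xi,i;x)$, where $\partial_i=\partial/\partial x_i$.

By a \emph{node} we mean a switch, one of the inputs $i$, or the output $o$.
We write $q<p$ if $q$ lies in a lower layer than $p$.
For a switch $p$, let $\tau_p$ be its function. Let $\varepsilon_p\in\{-1,0,1\}$ be the indicator of the active set just to the left of $\tau_p$ minus that just to the right.
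For the other nodes, we put $\tau_p=0$.
For $q<p$, let $B_{pq}(x)$ be the value of $G$ at the units specified by $p$ and $q$.

The input $x$ enters $G$ only through the limits of integration.
Moving the limit $\tau_r$ selects the chains that pass through the unit $\tau_r$, and their sum factors.
Therefore
\begin{equation}
\label{eq:darboux}
dB_{pq}=\sum_{q<r<p}\varepsilon_rB_{pr}B_{rq}\,d\tau_r+\lambda_{pq}\,d\tau_p+\mu_{pq}\,d\tau_q
\end{equation}
with smooth functions $\lambda_{pq}$ and $\mu_{pq}$.
This is a triangular form of Darboux's equations for the rotation coefficients of a conjugate net~\cite{D}.
For the output, $B_{oi}=\partial_if$.
If the switch $p$ is a simple zero, differentiating $z_l(\tau_p(x),x)=0$ gives
\begin{equation}
\label{eq:normal}
B_{pi}=\kappa_p\,\partial_i\tau_p,\qquad \kappa_p=-\partial_\xi z_l(\tau_p,x)\ne0 .
\end{equation}
If it has order $n>1$, we also introduce the value $\tilde B_{pq}$ of $\partial_\xi^{n-1}G$.
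Then Eqs~(\ref{eq:darboux}) and~(\ref{eq:normal}) hold with every $B_{p\,\cdot}$ replaced by $\tilde B_{p\,\cdot}$, with other multipliers $\lambda,\mu$ and with $\kappa_p=-\partial_\xi^nz_l\ne0$.

When all switches are simple, a second differentiation gives
\begin{eqnarray}
\nabla^2f&=&\sum_r\varepsilon_r\kappa_rB_{or}\,d\tau_r\otimes d\tau_r,\label{eq:hessf}\\
\kappa_p\nabla^2\tau_p&=&\sum_{r<p}\varepsilon_r\kappa_rB_{pr}\,d\tau_r\otimes d\tau_r+\gamma_p\otimes d\tau_p+d\tau_p\otimes\gamma_p.\label{eq:hesst}
\end{eqnarray}
Here $r$ runs over switches and $\gamma_p$ is a smooth one-form. The sum in Eq~(\ref{eq:hesst}) is $\nabla_x^2z_l$ at $\xi=\tau_p$.
Eq~(\ref{eq:hessf}) extends to all depths the relation between the weights and $f''$ found in~\cite{IFN}.

We shall linearize these equations.
Linearized superpositions were studied by Vitushkin and Henkin~\cite{VH}.
Since we have to compare two individual networks, we linearize algebraically, by means of K\"ahler differentials, as in the work of Johnson~\cite{J} and Ax~\cite{A}.

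Let $K$ be the fraction field of the formal power series ring $\mathbb C[[x-x_0]]$.
From now on, every smooth function is replaced by its Taylor series at $x_0$.
Vector fields, covectors, and linear spans have coefficients in $K$, and $D=K[\partial_1,\dots,\partial_m]$ is the ring of differential operators.
Let $\Omega$ be the $K$-vector space of K\"ahler differentials of $K$ over $\mathbb Q$, with universal derivation $\delta:K\to\Omega$.
The symbol $d$ keeps its usual meaning, $dh=\sum_i\partial_ih\,dx_i$.
We use three standard facts.
\begin{enumerate}
\item[(F1)] Elements $h_j\in K$ are algebraically independent over $\mathbb Q$ if and only if the $\delta h_j$ are linearly independent over $K$ (\cite{E}, Theorem 16.14).
\item[(F2)] The rule $\partial_i(g\,\delta h)=(\partial_ig)\,\delta h+g\,\delta(\partial_ih)$ makes $\Omega$ a left $D$-module~\cite{J}.
\item[(F3)] Filter a finitely generated $D$-module by applying operators of order at most $n$ to a finite set of generators. The support of the associated graded module over the polynomial ring $\operatorname{gr}D$ does not depend on the generators. In a short exact sequence, the support for the middle term is the union of the other two (\cite{HTT}, Appendix D.3).
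\end{enumerate}

An operator is \emph{elliptic} at a covector $\omega\ne0$ if its principal symbol does not vanish at $\omega$.
For a $D$-module $M$, let $M_\omega$ be the set of elements annihilated by some operator that is elliptic at $\omega$.
The \emph{characteristic set} of $u\in M$ is
\[
\Ch(u)=\{\omega\ne0:\ u\notin M_\omega\}.
\]
The set $\Ch(\delta f)$ depends only on $f$, and not on a network that represents it.

\begin{lemma}
\label{lem:module}
The set $M_\omega$ is a submodule. Suppose that $u_1,\dots,u_n\in M$ satisfy
\[
v_ju_j\in Ku_1+\dots+Ku_n+M_\omega\qquad(1\le j\le n)
\]
for vector fields $v_j$ with $\omega(v_j)\ne0$. Then every $u_j$ belongs to $M_\omega$.
\end{lemma}

\begin{proof}
An element $u$ belongs to $M_\omega$ exactly when $\omega$ is outside the support for $Du$, so the first claim follows from (F3).
For the second, consider the submodule of $M/M_\omega$ generated by the $u_j$.
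Its graded module is annihilated by the product of the symbols of the $v_j$.
By (F3), each $u_j$ is mapped into $M_\omega$ by an operator elliptic at $\omega$.
A product of elliptic operators is elliptic, and hence $u_j\in M_\omega$.
\end{proof}

To show that a closed covector $\omega$ is characteristic, we use formal high-frequency waves.
Let $E_\omega=K((s^{-1}))$, with $\partial_i$ acting as $\partial_i+s\omega_i$.
We write $\deg$ for the highest power of $s$, with $\deg0=-\infty$.
An operator of order $n$ raises the degree by at most $n$.
If it is elliptic at $\omega$, its leading term is multiplication by a nonzero element of $Ks^n$.
It then raises the degree by exactly $n$, and it is bijective, as one sees by solving term by term.

An analytic function $g(t_1,\dots,t_k)$ on a connected domain is \emph{differentially transcendental} if its partial derivatives of all orders, including $g$ itself, are algebraically independent over $\mathbb Q(t_1,\dots,t_k)$.
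H\"older proved this for the gamma function~\cite{Ho}.
Ostrowski~\cite{O} proved it for the polylogarithm as a function of two variables, which we rescale to
\[
\Lambda(\xi,\eta)=\sum_{n\ge1}(\xi/2)^n\,n^{-\eta}.
\]

\begin{lemma}
\label{lem:chain}
Let $h,u_1,\dots,u_k\in K$, where the $du_j$ are linearly independent and $dh=\sum_j\lambda_j\,du_j$. Put $e=\delta h-\sum_j\lambda_j\,\delta u_j$.
\begin{enumerate}
\item[(i)] We have $\Ch(e)\subset\spn(du_1,\dots,du_k)$.
\item[(ii)] Suppose that the $u_j$ are smooth with independent differentials at $x_0$, and that $h=g(u_1,\dots,u_k)$ with $g$ differentially transcendental.
Let $\omega=\sum_j\alpha_j\,du_j\ne0$ with $\alpha_j\in\mathbb C$, and let $M\subset\Omega$ be the preimage of $(\Omega/De)_\omega$.
Then there is a $D$-linear map $T:M\to E_\omega$ with $Te=1$, and it vanishes on $\Omega_\omega$.
In particular, $\omega\in\Ch(u)$ whenever $u\in M$ and $Tu\ne0$.
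\end{enumerate}
\end{lemma}

\begin{proof}
Complete the $u_j$ by coordinate functions so that $du_1,\dots,du_m$ is a basis.
The dual vector fields $V_1,\dots,V_m$ commute, and their monomials form a $K$-basis of $D$.
For $w\in K$, put $\delta'w=\delta w-\sum_{i=1}^m(V_iw)\,\delta u_i$.
Apply $\delta$ to the components of $dw=\sum_i(V_iw)\,du_i$ and evaluate on $V_j$.
This gives $V_j\delta w=\delta(V_jw)+\sum_i(V_iw)V_j\delta u_i$, and consequently
\[
V_j\,\delta'w=\delta'(V_jw).
\]
For $j>k$ we have $V_jh=0$. Thus $e=\delta'h$ and $V_je=0$ for $j>k$, which proves (i).

In (ii), the elements $V^\beta e=\delta'((\partial^\beta g)(u))$, $\beta\in\mathbb N^k$, are linearly independent by (F1).
The annihilator of $e$ is therefore the left ideal generated by $V_{k+1},\dots,V_m$.
These operators annihilate $1\in E_\omega$, so $e\mapsto1$ defines a $D$-linear map on $De$.
Let $H\subset\Omega\oplus E_\omega$ be its graph, and let $H'$ consist of the pairs that some elliptic operator maps into $H$.
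By Lemma~\ref{lem:module}, applied to the quotient by $H$, the set $H'$ is a submodule.
Elliptic operators are surjective on $E_\omega$, so $H'$ projects onto $M$.
They are injective on $E_\omega$, so $H'$ contains no pair $(0,w)$ with $w\ne0$.
Thus $H'$ is the graph of the required map $T$.
Injectivity also shows that $T$ vanishes on $\Omega_\omega$.
\end{proof}

We now apply $\delta$ to Eqs~(\ref{eq:darboux}) and~(\ref{eq:normal}) and evaluate on a vector field $v=\sum_iv_i\partial_i$.
If $v\tau_p=v\tau_q=0$, the terms containing $\delta\lambda_{pq}$ and $\delta\mu_{pq}$ disappear, and
\begin{eqnarray}
v\,\delta B_{pq}&=&\sum_{q<r<p}\varepsilon_r\Big[(v\tau_r)\,\delta(B_{pr}B_{rq})+B_{pr}B_{rq}\,v\,\delta\tau_r\Big]\nonumber\\
&&+\lambda_{pq}\,v\,\delta\tau_p+\mu_{pq}\,v\,\delta\tau_q .\label{eq:lin1}
\end{eqnarray}
If $p$ is a simple switch and $v\tau_p=0$, then
\begin{equation}
\label{eq:lin2}
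\kappa_p\,v\,\delta\tau_p=\sum_{i=1}^mv_i\,\delta B_{pi}.
\end{equation}
For a multiple switch, Eq~(\ref{eq:lin1}) holds for both $B_{p\,\cdot}$ and $\tilde B_{p\,\cdot}$, and Eq~(\ref{eq:lin2}) holds for $\tilde B_{p\,\cdot}$.

For a switch or the output $p$, let $\Sigma_p$ be the union of the spaces $\spn(d\tau_r,d\tau_q)$ over all nodes $q<r$ such that $r=p$ or $r<p$.
This is a finite union of subspaces of dimension at most two.
Each two-dimensional member comes from two switches in \emph{different} hidden layers.

\begin{lemma}
\label{lem:upper}
At a regular input of any network, $\Ch(\delta f)\subset\Sigma_o$. Moreover, $\Ch(\delta\tau_p)\subset\Sigma_p$ and $\Ch(\delta B_{pq})\subset\Sigma_p$ for all nodes $q<p$.
\end{lemma}

\begin{proof}
We use induction on the layer of $p$.
Let $\omega\notin\Sigma_p$.
By the induction hypothesis, $\delta\tau_r$ and $\delta B_{rq}$ belong to $\Omega_\omega$ for all $r<p$.
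For each $q<p$, choose $v$ with $v\tau_p=v\tau_q=0$ and $\omega(v)\ne0$.
In Eq~(\ref{eq:lin1}), the term $v\,\delta\tau_p$ is zero if $p=o$, and otherwise we eliminate it by Eq~(\ref{eq:lin2}).
We obtain a system as in Lemma~\ref{lem:module} for the elements $\delta B_{pq}$, together with the $\delta\tilde B_{pq}$ if $p$ is multiple.
All of them therefore belong to $\Omega_\omega$.
If $p$ is a switch, Eq~(\ref{eq:lin2}) now gives $\delta\tau_p\in\Omega_\omega$.
If $p=o$, the equations $\partial_i\delta f=\delta B_{oi}$ give $\delta f\in\Omega_\omega$.
\end{proof}

\section*{Results and Discussion}

Lemma~\ref{lem:upper} shows at once that Theorem~\ref{thm:two} is sharp.
For one hidden layer, $\Sigma_o$ is a finite union of lines.
By (F1), no nonzero operator annihilates $\delta\Lambda$, so every nonzero covector is characteristic for it.
Hence $\Lambda(x,y)$ has depth two on every nonempty open subset of the unit square.

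For three or more variables, we obtain a criterion under which no hidden layer can be saved.

\begin{theorem}
\label{thm:main}
Let $m\ge3$ and $L\ge2$.
Consider a plain network with $L$ hidden layers, each indexed by one interval, whose weights are analytic and whose output weight $W_{L+1,L}$ is not identically zero.
Assume the following.
\begin{enumerate}
\item[(a)] Each kernel $W_{l+1,l}$, $1\le l<L$, is differentially transcendental.
\item[(b)] At some input $x_*$, each $z_l(\cdot,x_*)$, $1\le l\le L$, has a zero, and all zeros are simple and interior. Among the gradients $\nabla_xz_l$ at the zeros of all the layers, any three or fewer are linearly independent.
\end{enumerate}
Then the output $f$ is analytic in a neighbourhood $U$ of $x_*$ and has depth exactly $L$ on every nonempty open subset of $U$.
Such networks exist for all $m\ge3$ and $L\ge2$, with $U\supset[0,1]^m$.
\end{theorem}

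We first construct the examples.
Take $I_l=[-1,1]$ and $x_*=0$, and put $Q_{l,i}(\xi)=l^i+\xi^i$ for $1\le i\le m$.
For each $l$, these polynomials are linearly independent.
Let $Q^*_{l,i}$ be the dual basis of their span in $L^2(-1,0)$; its coefficients are rational.
Set $a_1=(Q_{1,i})_i$, take the output weight $1$, and put
\[
W_{l+1,l}(\xi,\eta)=\sum_{i=1}^mQ_{l+1,i}(\xi)\,Q^*_{l,i}(\eta)+\epsilon\,\Lambda(\xi,\eta)\qquad(1\le l<L).
\]
Choose the biases successively so that $z_l(\xi,0)=-\xi$.
For $\epsilon=0$, we have $\partial_iz_l(\xi,0)=Q_{l,i}(\xi)$.
The gradient at the only zero of layer $l$ is then $(l,l^2,\dots,l^m)$, so (b) holds.
It still holds for a small rational $\epsilon\ne0$, and then (a) holds too.
An affine change of the input places the unit cube inside $U$.

We turn to the lower bound.
Choose $U$ so that (b) holds at all its points.
The switches and $f$ are analytic there by the implicit function theorem.
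Fix $x_0\in U$, select one switch $t_l$ in each hidden layer $l$, and put
\[
P_l=\spn(dt_l,dt_{l+1})\qquad(1\le l<L).
\]
By (b) and Eq~(\ref{eq:normal}), these are planes and $P_{l-1}\cap P_l=K\,dt_l$.
The next lemma says that $f$ detects the last plane, and that each plane detects the preceding one.

\begin{lemma}
\label{lem:lower}
Let $1\le l<L$ and $\omega=\alpha\,dt_{l+1}+dt_l$. The following holds for all but finitely many $\alpha\in\mathbb C$.
If $l=L-1$, then $\omega\in\Ch(\delta f)$.
If $l<L-1$, then $\omega\in\Ch(\lambda\,\delta t_{l+1}+\mu\,\delta t_{l+2})$ for every nonzero $(\lambda,\mu)\in K^2$.
\end{lemma}

\begin{proof}
Let $b<a<c$ be the selected nodes of the layers $l$, $l+1$, and $l+2$, where $c=o$ if $l=L-1$.
By (b), every space $\spn(d\tau_p,d\tau_q)$ with $\{p,q\}\ne\{a,b\}$ meets $P_l$ in at most a line.
We exclude finitely many $\alpha$ so that $\omega$ lies in none of these spaces.
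For every pair $q<p$ other than $b<a$, Eq~(\ref{eq:lin1}) is then available with $\omega(v)\ne0$.
So is Eq~(\ref{eq:lin2}) for every switch.

Since $a$ and $b$ lie in adjacent layers, $B_{ab}=W_{l+1,l}(\tau_a,\tau_b)$.
We apply Lemma~\ref{lem:chain}(ii) to
\[
e=\delta B_{ab}-\lambda_{ab}\,\delta\tau_a-\mu_{ab}\,\delta\tau_b
\]
and obtain $T:M\to E_\omega$.
We write $\dot h=T\delta h$ when $\delta h\in M$.

We first check that the required elements belong to $M$.
If $r<c$ and $r\ne a$, then $\delta\tau_r$ and $\delta B_{rq}$ lie in $\Omega_\omega$ by Lemma~\ref{lem:upper}.
Thus $\dot\tau_r$, $\dot B_{rq}$, and $\dot\kappa_r$ vanish for these nodes.
For the node $a$, we have $\delta B_{ab}\in K\delta\tau_a+M$.
Eqs~(\ref{eq:lin1}) and~(\ref{eq:lin2}) therefore give a system as in Lemma~\ref{lem:module}, in the module $\Omega/De$, for $\delta\tau_a$ and the $\delta B_{aq}$ with $q\ne b$.
These elements belong to $M$, and so does $\delta B_{ab}$.
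The induction step of Lemma~\ref{lem:upper}, carried out in $\Omega/De$, now shows that $\delta\tau_c$ and all $\delta B_{cq}$ belong to $M$. So does $\delta f$ if $c=o$.

Next, we compute the degrees at $a$.
Let $n=\max_{q\ne b}\deg\dot B_{aq}$.
Eq~(\ref{eq:lin2}) gives $\deg\dot\tau_a\le n-1$, and Eq~(\ref{eq:normal}) then gives $\deg\dot\kappa_a\le n$.
Since $\dot B_{ab}=1+\lambda_{ab}\dot\tau_a$, Eq~(\ref{eq:lin1}) yields $n+1\le\max\{n,0\}$.
Hence $n\le-1$ and $\deg\dot B_{ab}=0$.
Choose $v$ with $v\tau_a=0$ and $v\tau_b\ne0$.
Apply $\delta$ to Eq~(\ref{eq:hesst}), evaluate on $(v,v)$, and apply $T$. The result is
\begin{equation}
\label{eq:second}
\kappa_a\nabla^2\dot\tau_a(v,v)=\sum_{r<a}\varepsilon_r\kappa_r(v\tau_r)^2\dot B_{ar}+2\gamma_a(v)\,v\dot\tau_a-\dot\kappa_a\nabla^2\tau_a(v,v).
\end{equation}
All $\varepsilon_r$ are $\pm1$, because the zeros are simple.
The term $r=b$ has degree $0$, and all other terms on the right have negative degree.
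Thus $\deg\dot\tau_a\ge-2$, and we conclude that
\begin{equation}
\label{eq:dega}
\deg\dot\tau_a=-2 .
\end{equation}

Finally, we compute the degrees at $c$.
Put $n_1=\deg\dot B_{cb}$ and $n_2=\max_{q\ne b}\deg\dot B_{cq}$.
As before, $\deg\dot\tau_c\le n_2-1$, and $\deg\dot\kappa_c\le n_2$ if $c$ is a switch.
Eq~(\ref{eq:lin1}), for $q\ne b$ and for $q=b$ respectively, gives
\[
n_2+1\le\max\{n_1,n_2,-1\},\qquad n_1+1\le\max\{n_2,0\}.
\]
These inequalities force $n_1\le-1$ and $n_2\le-2$.
In the equation for $q=b$, we have $\alpha\,v\tau_a=\omega(v)\ne0$.
Also $B_{ca}\ne0$, since it is a nonzero analytic weight evaluated at switches with independent differentials.
The term $\varepsilon_a(v\tau_a)B_{ca}\dot B_{ab}$ therefore has degree $0$, while the other terms on the right have negative degree.
Hence $n_1=-1$.

By (b), there is a vector field $v$ with $v\tau_a=v\tau_c=0$ and $v\tau_b\ne0$.
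With this $v$, we repeat the derivation of Eq~(\ref{eq:second}) for $c$, using Eq~(\ref{eq:hessf}) if $c=o$.
The summand $r=a$ contributes nothing, because it is quadratic in $d\tau_a$ and $v\tau_a=0$.
The summand $r=b$ has degree $-1$, and all other terms on the right have degree at most $-2$.
The left-hand side is therefore nonzero.

If $c=o$, this gives $\dot f\ne0$.
Otherwise $\dot\tau_c\ne0$ and $\deg\dot\tau_c\le-3$.
By Eq~(\ref{eq:dega}), $\dot\tau_a$ and $\dot\tau_c$ are then linearly independent over $K$.
In both cases, the claim follows from Lemma~\ref{lem:chain}(ii).
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Suppose that a tame network with $L'$ hidden layers represents $f$ on a nonempty open subset of $U$.
Take $x_0$ in this subset and regular for the second network.
We mark the objects of that network by primes.
We shall find switches $p_l<q_l$ of the second network, for $l=L-1,\dots,1$, such that
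\begin{equation}
\label{eq:match}
P_l=\spn(d\tau'_{p_l},d\tau'_{q_l}),
\end{equation}
and such that $q_{l-1}=p_l$ or $q_{l-1}<p_l$ whenever $l\ge2$.

By Lemma~\ref{lem:lower}, $\Ch(\delta f)$ contains infinitely many pairwise nonproportional covectors of $P_{L-1}$.
By Lemma~\ref{lem:upper}, they lie in $\Sigma'_o$.
One of the finitely many members of $\Sigma'_o$ contains two of them, and hence equals $P_{L-1}$.
This gives $p_{L-1}$ and $q_{L-1}$.

Suppose that $p_l$ has been found and $l\ge2$.
Then $d\tau'_{p_l}=\lambda\,dt_l+\mu\,dt_{l+1}$ with $(\lambda,\mu)\ne0$, and Lemma~\ref{lem:chain}(i) gives
\[
\Ch(\delta\tau'_{p_l}-\lambda\,\delta t_l-\mu\,\delta t_{l+1})\subset P_l .
\]
The covectors $\alpha\,dt_l+dt_{l-1}$ lie outside $P_l$.
By Lemma~\ref{lem:lower}, all but finitely many of them are characteristic for $\lambda\,\delta t_l+\mu\,\delta t_{l+1}$.
They are therefore characteristic for $\delta\tau'_{p_l}$ and belong to $\Sigma'_{p_l}$.
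As before, $P_{l-1}$ is a member of $\Sigma'_{p_l}$, which gives $p_{l-1}$ and $q_{l-1}$.

The switches $p_1<p_2<\dots<p_{L-1}<q_{L-1}$ lie in $L$ different hidden layers.
Hence $L'\ge L$.
\end{proof}

The proof also shows what the intermediate layers have to compute.
Suppose that $L'=L$ and that the second network has analytic weights.
Then $p_l$ lies in layer $l$, which forces $q_{l-1}=p_l$.
By Eq~(\ref{eq:match}),
\[
0\ne d\tau'_{p_l}\in P_{l-1}\cap P_l=K\,dt_l\qquad(2\le l\le L-1).
\]
The switch $t_l$ was arbitrary.
Thus, near $x_0$, every family of hypersurfaces on which the units of an intermediate layer turn on and off reappears in the same layer of the second network.

Some functions of three variables cannot be represented at any depth.
This happens even for harmonic functions, which are determined by two functions of two variables and therefore escape Hilbert's counting argument.

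\begin{theorem}
\label{thm:harmonic}
There is a harmonic function on $\mathbb R^3$ that no tame network represents on any nonempty open set.
\end{theorem}

\begin{proof}
Choose the numbers $\partial^\beta f(0)\in(0,1)$ with $\beta_3\le1$ algebraically independent over $\mathbb Q$.
The equation $\Delta f=0$ determines the other derivatives and gives $|\partial^\beta f(0)|\le2^{\beta_3/2}$, so the Taylor series converges everywhere.
By analytic continuation, the germs of the $\partial^\beta f$ with $\beta_3\le1$ are algebraically independent at every $x_0$.

Every operator can be written as $Q\Delta+R$, where $R$ has degree at most one in $\partial_3$.
By (F1), the annihilator of $\delta f$ is therefore $D\Delta$.
Hence $\Ch(\delta f)$ consists of the nonzero points of the cone $\omega_1^2+\omega_2^2+\omega_3^2=0$ in $K^3$.
This cone contains infinitely many lines through the origin, and a plane contains at most two of them.
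By Lemma~\ref{lem:upper}, no network represents $f$ near a regular input.
\end{proof}

The descent through the layers also applies to Kolmogorov superpositions.
Let $S_0$ be the set of germs of affine functions at a point of $\mathbb R^2$.
Let $S_{n+1}$ consist of all finite sums $\sum_jg_j(h_j)$, where $h_j\in S_n$ and the $g_j$ are smooth unary functions.
The class $S_n$ contains all networks with $n$ hidden layers of any finite width, even if every unit has its own smooth activation function.
If the $g_j$ were only required to be continuous, $S_2$ would contain every continuous germ~\cite{K}.

\begin{theorem}
\label{thm:kan}
For $x>2$ and $y>1$, put $u_0=x$ and $u_{l+1}=\Gamma(u_l)+y$. At every point and for every $L\ge1$, the germ of $u_L$ belongs to $S_L$ but not to $S_{L-1}$.
\end{theorem}

\begin{proof}
Clearly $u_L\in S_L$.
If the series $h$ is affine, then $\partial_i^2\delta h=0$ for all $i$, so $\Ch(\delta h)$ is empty.
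If $dh\ne0$, Lemma~\ref{lem:chain}(i) gives $\Ch(\delta(g(h)))\subset\Ch(\delta h)\cup K\,dh$. If $dh=0$, the series $g(h)$ is constant.
By induction, for $h\in S_n$ the set $\Ch(\delta h)$ is covered by finitely many lines $K\,dh'$ with $h'\in S_{n-1}$.
In the same way, $\Ch(\delta u_l)\subset\bigcup_{j<l}K\,du_j$.

We have $u_l>2$ and $\partial_xu_l>0$.
The ratios $r_l=\partial_yu_l/\partial_xu_l$ satisfy $r_{l+1}=r_l+1/\partial_xu_{l+1}>r_l$.
Hence the $du_l$ are pairwise nonproportional, and $du_l\notin\Ch(\delta u_l)$.
By H\"older's theorem and Lemma~\ref{lem:chain}(ii), $du_l$ is characteristic for $\delta(\Gamma(u_l))-\Gamma'(u_l)\,\delta u_l$.
Therefore $du_l\in\Ch(\delta u_{l+1})$.

We show by induction on $l\ge1$ that no $h\in S_{l-1}$ satisfies $dh=\lambda\,du_l$ with $0\ne\lambda\in K$.
For such an $h$, Lemma~\ref{lem:chain}(i) gives $\Ch(\delta h-\lambda\,\delta u_l)\subset K\,du_l$, and so $du_{l-1}\in\Ch(\delta h)$.
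This is impossible for $l=1$.
For $l\ge2$, it makes $du_{l-1}$ a multiple of $dh'$ for some $h'\in S_{l-2}$, contrary to the induction hypothesis.
Taking $h=u_L$ proves the theorem.
\end{proof}

Finally, we note that the lower bounds for continuum networks would be false without tameness.
Write a smooth function on a cube as a constant plus a Fourier series $\sum_jc_j\cos(k_j\cdot x+\gamma_j)$, where $0<|k_j|=O(j)$ and the $c_j\ne0$ decay faster than any power of $j$.
Cut off the profile of each term outside the range needed on the cube, and take its second derivative.
The $j$th term becomes
\[
\int_0^1b_j(t)\,\phi\big(k_j\cdot x/|k_j|-R(2t-1)\big)\,dt
\]
with a fixed $R$. The $b_j$ are supported in a fixed compact subinterval of $(0,1)$, and $\|b_j\|_{C^n}\le C_n|c_j|j^{n+2}$.
Let $\chi\ge0$ be smooth, compactly supported in $(0,1)$, and equal to one on that subinterval.
Multiply the argument of $\phi$ by $|c_j|^{1/2}\chi(t)$, divide $b_j$ by $|c_j|^{1/2}$, and move the integral to $[1/(j+1),1/j]$ by an affine substitution.
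The weights fit together to smooth functions on $[0,1]$.
Thus one hidden layer represents every smooth function if infinitely many switches may accumulate at a flat zero.

\section*{Conclusions}

We have determined the role of depth in tame continuum neural networks, which was left open in~\cite{IFN}.
One hidden layer suffices for one variable, by Eq~(\ref{eq:taylor}).
Two are necessary and sufficient for two variables, with the explicit weights of Eq~(\ref{eq:two}).
From three variables on, each additional layer gives new analytic functions, and no finite number of extra families of units or skip connections can replace it.
In particular, the reduction of finite ReLU networks to two hidden layers~\cite{BHRSY} has no analogue for these networks, at any depth.

The reason is visible in the output itself.
Under the conditions of Theorem~\ref{thm:main}, the kernel between the last two hidden layers leaves a plane in the characteristic set of the output.
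That plane reveals the preceding one, and any other representation has to reproduce the whole chain in the same order.

Our results concern exact representation and give no lower bound on the number of units needed for a prescribed accuracy.
It would be interesting to make the argument quantitative, and to decide whether the hierarchy persists for weights of fixed finite smoothness with finitely many switches.

\end{document}
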